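# Sharp Minimax Testing of Contextual Generalized Thurstone Models in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual generalized Thurstone (CGT) models, which include the contextual Bradley-Terry-Luce (BTL) model, explain pairwise comparisons through item features. Suppose that $m$ pairs are compared $k$ times each. Lee, Makur, Singh, and Xu proved that a CGT model with $p$ parameters can be tested at squared separation $O((\sqrt m+p)/(mk))$, and that this is tight for complete graphs. Under the same assumptions, we determine the critical threshold up to constants for every graph, every set of features, every $p$, and every $k\ge2$. The answer is an explicit function of the spectrum of the feature matrix. In particular, the term $p$ can always be deleted. When $p=o(m)$ or $k=o(\sqrt m)$, we also find the limiting minimax risk, and the squared threshold is asymptotic to $\Phi^{-1}(3/4)/\sqrt{2mk(k-1)}$.

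## 1 Introduction

Reward models for human preferences are commonly fitted to pairwise comparisons. Each item receives a score that is linear in its features, and a link function converts score differences into winning probabilities. The logistic link gives the contextual BTL model, and general symmetric links give the CGT models. In applications, the comparison graph is often a perfect matching and the features are high-dimensional embeddings.

Lee, Makur, Singh, and Xu [1] posed the minimax problem of testing whether data follow a given CGT model. Their main result [1, Theorem 2] bounds the critical threshold by

$$\epsilon_c^2\le C\,\frac{\sqrt m+p}{mk}.\tag{1}$$

The term $p$ is the cost of estimating the model. It dominates once $p>\sqrt m$, and it makes (1) uninformative when $p\asymp m$ and $k$ is bounded. Their lower bound [1, Proposition 3] requires a spanning Eulerian subgraph, so it does not apply to perfect matchings.

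This paper shows that **testing does not have to pay for estimation**, and it **determines the critical threshold of every comparison design**.

**1.1 Contributions.** Section 2 states the problem, and Section 3 treats linear latent functions. Proposition 1 gives a linear expansion of a spectrally truncated estimator, valid under model mismatch and with a single comparison per pair. Our main result, Theorem 2, gives matching upper and lower bounds on $\epsilon_c$. It needs no condition on connectivity, conditioning, or the distribution of the features. Corollary 3 deduces that $\epsilon_c^2\le C/(k\sqrt m)$ in every dimension. Theorem 4 identifies the exact asymptotic risk, and Proposition 5 shows that $k\ge2$ is necessary. Section 4 transfers these results to general bases, improving [1, Theorem 5].

**1.2 Related literature.** The closest work is [1], which builds on the non-contextual tests of Makur and Singh [2], [3]. Two-sample testing of comparisons is studied in [4], and lack-of-fit testing for cardinal comparisons in [5]. Normal limits for goodness-of-fit statistics with many cells and a fixed number of parameters are classical [6].

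Our null hypothesis is a nonlinear image of an ellipsoid. In the Gaussian sequence model, Blanchard, Carpentier, and Gutzeit [7] found the separation rate for a Euclidean ball. Carpentier [8] and Gutzeit [9] showed that smoothness balls can be tested at the signal detection rate by scanning over resolution levels. Our statistic $T_2$ is a continuous scan in that spirit, for an arbitrary ellipsoid observed through a link.

Several of our tools are standard. These include products of independent estimates (see, e.g., [9, Section 4]), the matching loss of a link [10], Kolmogorov's chaining argument, and Ingster's mixture method for lower bounds and sharp constants [11].

**1.3 Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\Phi$ for the standard Gaussian distribution function. Scalar functions act on vectors entrywise. The positive constants $c,C$ may change between occurrences. They depend only on the constants $a,b,\kappa,\beta,L$ of Assumption 1.

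## 2 Problem formulation

Let $\mathcal G=([n],\mathcal E)$ be a comparison graph with $m=|\mathcal E|$ edges. We observe independent outcomes

$$Z_e^l\sim\mathrm{Bernoulli}(q_e),\qquad e\in\mathcal E,\ l\in[k],$$

where $q\in[0,1]^m$ is unknown. Item $i$ has a known context $x_i$. A CGT model asserts that $q_e=F(f(x_j)-f(x_i))$ for every edge $e=(i,j)$, where the link $F$ is known and $f$ belongs to a given class.

Let $\mathcal C\subset\mathbb R^m$ be the set of score difference vectors generated by this class, and put

$$d(q)=\inf_{\eta\in\mathcal C}\|q-F(\eta)\|.$$

Following [1], we test $H_0:d(q)=0$ against $H_1(\epsilon):d(q)\ge\epsilon\sqrt m$. The minimax risk and the critical threshold are

$$\mathcal R(\epsilon)=\inf_{\hat H}\Big\{\sup_{q\in H_0}\mathbb P_q(\hat H=1)+\sup_{q\in H_1(\epsilon)}\mathbb P_q(\hat H=0)\Big\},\qquad \epsilon_c=\inf\{\epsilon>0:\mathcal R(\epsilon)\le\tfrac12\}.$$

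Here $\hat H$ ranges over randomized tests, and an empty supremum is zero.

**2.1 Common assumptions.** Fix $b>0$ and write $B=2b$.

**Assumption 1** (Regular link)**.** *The distribution function $F$ satisfies $F(-t)=1-F(t)$ and $F(-B)\ge a>0$. On $[-B,B]$, it has an $L$-Lipschitz derivative with $0<\kappa\le F'\le\beta$.*

This follows from the strong log-concavity condition of [1, Assumption 3], by Lemma 7. It holds for the logistic, Gaussian, and Laplace links.

We will always have $\mathcal C\subset[-B,B]^m$, so the values of $F$ outside $[-B,B]$ do not affect the problem. From now on, we replace them by the tangent lines at $\pm B$. The bounds on $F'$ then hold on all of $\mathbb R$.

We need no dynamic range condition on $q$. The lower bounds in Theorems 2 and 4 use only $q\in[a/2,1-a/2]^m$, so both theorems also hold under that restriction.

## 3 Linear contextual model

**3.1 Preliminaries.** Let $f(x)=\theta^{\mathsf T}x$ with $\theta\in\Theta\subset\mathbb R^p$. Let $X\in\mathbb R^{m\times p}$ have rows $(x_j-x_i)^{\mathsf T}$ for $(i,j)\in\mathcal E$, and let $H=X^{\mathsf T}X$ be the feature matrix.

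**3.2 Assumptions.** We keep Assumptions 4 and 5 of [1], and we weaken its identifiability assumption to $X\ne0$.

**Assumption 2** (Bounded features and parameters)**.** *We have $X\neq0$, $\|x_i\|\le R$ for all $i$, and $\Theta=\{\theta:\|\theta\|\le b'\}$, where $0<b'R\le b$.*

Let $K=b'^2XX^{\mathsf T}$, with eigenvalues $\mu_1\ge\dots\ge\mu_m\ge0$, and put $\sigma=\sqrt{\mu_1}$. The nonzero $\mu_j$ are the nonzero eigenvalues of $b'^2H$. Assumption 2 gives

$$\mathcal C=\{K^{1/2}z:\|z\|\le1\},\qquad K_{ee}\le B^2\ \text{ for all }e.\tag{2}$$

For $t>0$, let $S_t=t(tI+K)^{-1}$. Its limit $S_0$ is the orthogonal projection onto $\ker K$.

**3.3 Estimation results.** Fix a cutoff $\lambda>0$. Let $V$ be the span of the eigenvectors of $K$ with $\mu_j>\lambda$, let $J=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. For $y\in\mathbb R^m$, define

$$\psi(y)=\operatorname*{arg\,min}_{\eta\in V}\sum_e\Big(\int_0^{\eta_e}F(s)\,ds-y_e\eta_e\Big).$$

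The objective is strongly convex, so $\psi(y)$ is the unique solution in $V$ of $\Pi(y-F(\eta))=0$. The population fit and residual are

$$\bar\eta=\psi(q),\qquad r=q-F(\bar\eta).$$

Let $\hat q=q+w$ be the vector of empirical frequencies from $h\ge1$ comparisons per edge. Put $\hat\eta=\psi(\hat q)$ and $\hat r=\hat q-F(\hat\eta)$.

**Proposition 1** (Linear expansion of the truncated fit)**.** *For every $q\in[0,1]^m$, there are deterministic matrices $A$ and $M$ such that*

$$\hat\eta=\bar\eta+Aw+\xi,\qquad \hat r=r+(I-M)w+\xi',$$

$$\mathbb E\|\xi\|^2+\mathbb E\|\xi'\|^2\le C\tau^2,\qquad\text{where }\ \tau^2=\frac{J}{h^2}\min\Big\{1,\frac1\lambda\Big\}.$$

*Moreover, $A=\Pi A$, $\|A\|\le1/\kappa$, $\|M\|\le\beta/\kappa$, and $M$ is idempotent of rank $J$.*

The proof is in Appendix B. The factor $1/\lambda$ comes from (2), which forces every leverage $\Pi_{ee}$ to be at most $B^2/\lambda$, whatever the features are.

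**3.4 Testing results.** Split the comparisons on each edge into $G\ge2$ folds of size $h=\lfloor k/G\rfloor$. Compute $\hat\eta^{(i)}$ and $\hat r^{(i)}$ from fold $i$ alone. Given a radius $\rho>0$, define

$$T_1=\frac1{G(G-1)}\sum_{i\ne j}\langle\hat r^{(i)},\hat r^{(j)}\rangle,\qquad T_2=\max_{0\le t\le\sigma\rho}\big\{\langle\hat\eta^{(1)},S_t\hat\eta^{(2)}\rangle-t\big\}.$$

The statistic $T_1$ detects a large residual, and $T_2$ detects fitted scores far from $\mathcal C$. The statistic of [1] uses one fitted model, whose squared error enters as a bias. Here estimation errors are multiplied only across independent folds, which removes that bias.

**Theorem 2** (Critical threshold of every design)**.** *Under Assumptions 1 and 2, for every $k\ge2$,*

$$c\,\frac{\Psi}{m}\le\epsilon_c^2\le C\,\frac{\Psi}{m},\qquad\text{where }\ \Psi=\min_{0\le l\le\operatorname{rank}H}\bigg\{\frac{\sqrt{m-l+1}}{k}+\frac{\mu_1}{k^2}\sum_{j=1}^{l}\frac1{\mu_j^2}\bigg\}.$$

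The proof is in Appendix C. The first term of $\Psi$ is the cost of detecting a signal in the directions not fitted. The second is the cost of the curvature of $\mathcal C$ at the end of its longest axis.

**Corollary 3** (Dimension-free threshold)**.** *In the setting of Theorem 2, $\epsilon_c^2\le C/(k\sqrt m)$. If $\operatorname{rank}H\le m/2$ or $k\le\sqrt m$, then also $\epsilon_c^2\ge c/(k\sqrt m)$.*

The upper bound follows by taking $l=0$. The lower bound follows from the first term of $\Psi$ in the first case, and from Lemma 8 in the second.

For example, on a perfect matching with $p\asymp m$ and $k=2$, the bound (1) is of constant order, whereas $\epsilon_c\asymp m^{-1/4}$.

The threshold can also be smaller than in Corollary 3. If $K=\mu I$, then

$$\Psi\asymp\min\Big\{\frac{\sqrt m}{k},\ \frac1k+\frac{m}{\mu k^2}\Big\},$$

which agrees with the Gaussian rate for a ball [7, Theorem 5.1].

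Under a mild condition, the constant can be identified too. Define the normalized effective dimension

$$\gamma=\frac1m\sum_{j=1}^m\min\Big\{1,\frac{k\mu_j}{\sqrt m}\Big\}\le\min\Big\{\frac pm,\frac{B^2k}{\sqrt m}\Big\}.$$

**Theorem 4** (Exact asymptotic risk)**.** *Consider a sequence of problems satisfying Assumptions 1 and 2 with fixed $a,b,\kappa,\beta,L$. Suppose that $k\ge2$, $m\to\infty$, and $\gamma\to0$. If $\epsilon^2\sqrt{2mk(k-1)}\to u\in(0,\infty)$, then $\mathcal R(\epsilon)\to2\Phi(-u)$. Consequently,*

$$\epsilon_c^2=(1+o(1))\,\frac{\Phi^{-1}(3/4)}{\sqrt{2mk(k-1)}}.$$

The proof is in Appendix D. The limit does not depend on the link, the graph, or the features. The theorem covers every $p$ when $k=o(\sqrt m)$, and every $k$ when $p=o(m)$. The example $K=\mu I$, with fixed $\mu$ and $k/\sqrt m\to\infty$, shows that the hypothesis on $\gamma$ cannot simply be dropped.

**Proposition 5** (One comparison per pair)**.** *Under Assumptions 1 and 2 with fixed constants, if $k=1$ and $m\to\infty$, then $\mathcal R(\epsilon)\to1$ for every fixed $\epsilon\in(0,1/2)$.*

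This is also proved in Appendix D. The analogous obstruction for two-sample testing appears in [4].

## 4 Basis contextual model

Now let $f(x)=\langle\theta,\phi(x)\rangle$, where $\phi$ stacks $D$ basis functions. As in [1, Assumptions 8 and 9], suppose that $\|\phi(x)\|\le R$, $\|\theta\|\le b'$, and $b'R\le b$. We allow $D=\infty$. Let $K$ be the Gram matrix of the vectors $b'(\phi(x_j)-\phi(x_i))$ for $(i,j)\in\mathcal E$, and suppose that $K\ne0$.

**Corollary 6** (Critical threshold in the basis model)**.** *All results of Section 3 hold for this model, with $D$ in place of $p$ and $\operatorname{rank}K$ in place of $\operatorname{rank}H$.*

Indeed, (2) still holds, and the proofs use the features only through (2). Thus the term $R^2D\lambda_{\max}(H)/(k\lambda_{\min}(H)^2)$ in [1, Theorem 5] can be deleted.

Our arguments do rely on the Euclidean constraint on $\theta$ imposed in [1]. We make no claim about the entrywise constraint of the non-contextual model in [3].

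## A Technical Lemmata

The noise $w$ of one fold has independent centered entries. Expanding the moments of a sum of independent variables gives, for every $x\in\mathbb R^m$,

$$\mathbb E\langle x,w\rangle^2\le\frac{\|x\|^2}{4h},\qquad\mathbb E\langle x,w\rangle^4\le\frac{\|x\|^4}{h^2}.\tag{3}$$

**Lemma 7** (Log-concave links are regular)**.** *Let $F$ be a symmetric distribution function with $F(-B)\ge a$. If $F$ is $\alpha$-strongly log-concave and $\beta$-Lipschitz on $[-B,B]$, then Assumption 1 holds with $\kappa=a\alpha B$ and $L=\beta^2/a$.*

*Proof.* Put $\ell=\log F$, and let $s<t$ be points of differentiability in $(-B,B)$. Then $0\le\ell'\le\beta/a$ and $\ell'(s)\ge\ell'(t)+\alpha(t-s)$. Letting $t\uparrow B$ gives $F'(s)\ge a\alpha B$ for $s\le0$. Since $F'$ is even, the same holds for $s>0$. Also,

$$F'(t)-F'(s)=F(t)(\ell'(t)-\ell'(s))+(F(t)-F(s))\ell'(s)\le\beta^2(t-s)/a.$$

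Applying this to $-t<-s$ bounds $F'(s)-F'(t)$ in the same way. Thus $F'$ agrees almost everywhere with a Lipschitz function, and absolute continuity of $F$ finishes the proof. □

For $t>0$, define $N(t)=\sum_{j=1}^m\min\{1,t^2/\mu_j^2\}$, where a zero eigenvalue contributes $1$. Then

$$N(t)/4\le\|S_t\|_{\mathrm F}^2\le N(t),\qquad N(st)\ge s^2N(t)\quad(0<s\le1).\tag{4}$$

The function $\rho\mapsto(1+N(\sigma\rho))/\rho^4$ is continuous and strictly decreases from $\infty$ to $0$. Hence there is a unique $\rho_*>0$ with

$$k^2\rho_*^4=1+N(\sigma\rho_*).\tag{5}$$

**Lemma 8** (Critical radius)**.** *We have $\Psi/2\le\rho_*^2\le\Psi$ and $\Psi\ge c\min\{\sqrt m/k,\ m/k^2\}$.*

*Proof.* Write $\Psi=\min_l(y_l+z_l)$, where $y_l$ and $z_l$ are the two terms in its definition. Equation (5) reads $\rho_*^4=\min_l(y_l^2+z_l\rho_*^2)$. Therefore $\rho_*^2\le y_l+z_l$ for every $l$, and $\rho_*^2\ge\max\{y_l,z_l\}$ for an index attaining this last minimum. This proves the first claim.

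If $l\le m/2$, then $y_l\ge\sqrt{m/2}/k$. If $l>m/2$, then Cauchy-Schwarz and (2) give

$$k^2z_l\ge\sum_{j\le l}\mu_j^{-1}\ge\frac{l^2}{\operatorname{tr}K}\ge\frac m{4B^2}.\qquad\square$$

**Lemma 9** (Distance to an ellipsoid)**.** *For $\nu\in\mathbb R^m$ and $\rho>0$, put*

$$\delta=\operatorname{dist}(\nu,\mathcal C),\qquad\varphi_\nu(t)=\nu^{\mathsf T}S_t\nu-t,\qquad\Delta=\max_{0\le t\le\sigma\rho}\varphi_\nu(t).$$

*Then $\varphi_\nu(t)\le\delta^2$ for all $t\ge0$, and $\Delta\ge\delta\min\{\delta,\rho\}$. Moreover,*

$$\|S_t\nu\|^2\le4\Delta-2\varphi_\nu(t)\qquad(0\le t\le\sigma\rho).\tag{6}$$

*Proof.* Diagonalizing $K$ and using (2) shows that

$$\nu^{\mathsf T}S_t\nu=\min_z\big\{\|\nu-K^{1/2}z\|^2+t\|z\|^2\big\}\le\delta^2+t.$$

For the lower bound, note that $\Delta\ge\varphi_\nu(0)\ge0$, so we may assume $\delta>0$. Let $x$ be the unit vector pointing from the projection of $\nu$ onto $\mathcal C$ towards $\nu$. Then $\langle x,\nu\rangle=\delta+g$, where

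$$g=\max_{\eta\in\mathcal C}\langle x,\eta\rangle=\sqrt{x^{\mathsf T}Kx}\le\sigma.$$

If $g=0$, then $x\in\ker K$ and $\varphi_\nu(0)\ge\delta^2$. Otherwise, put $s=\min\{\delta,\rho\}$ and $t=gs\le\sigma\rho$. Cauchy-Schwarz gives

$$\varphi_\nu(t)\ge\frac{t\langle x,\nu\rangle^2}{x^{\mathsf T}(tI+K)x}-t=\frac{s(\delta+g)^2}{s+g}-gs\ge s\delta.$$

Finally, for $t>0$ and $\mu\ge0$,

$$\frac{4t}{t+2\mu}-\frac{2t}{t+\mu}=\frac{2t^2}{(t+2\mu)(t+\mu)}\ge\frac{t^2}{(t+\mu)^2}.$$

Thus $S_t^2\preceq4S_{t/2}-2S_t$, and this extends to $t=0$ by continuity. It follows that $\|S_t\nu\|^2\le4\varphi_\nu(t/2)-2\varphi_\nu(t)$, which implies (6). □

**Lemma 10** (Maximal inequalities)**.** *Let $v>0$, and suppose that a random vector $\zeta$ satisfies $\mathbb E\langle y,\zeta\rangle^4\le v^2\|y\|^4$ for all $y$. For every fixed $x\in\operatorname{range}K$ and $t_1>0$,*

$$\mathbb E\sup_{0\le t\le t_1}|\langle S_tx,\zeta\rangle|\le C\sqrt v\,\|S_{t_1}x\|,\tag{7}$$

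$$\mathbb E\sup_{t\ge0}\Big\{|\langle S_tx,\zeta\rangle|-\tfrac1{32}\|S_tx\|^2\Big\}\le Cv.\tag{8}$$

*Proof.* Assume $x\ne0$. The function $u(t)=\|S_tx\|^2$ is continuous and strictly increases from $0$ to $\|x\|^2$. The eigenvalues of $S_t$ are nonnegative and nondecreasing in $t$, so

$$\|S_tx-S_sx\|^2\le u(t)-u(s)\qquad(s<t).$$

Define $Y(u(t))=\langle S_tx,\zeta\rangle$, and put $Y(u)=\langle x,\zeta\rangle$ for $u\ge\|x\|^2$. This process is continuous, starts at zero, and satisfies $\mathbb E|Y(u)-Y(u')|^4\le v^2|u-u'|^2$.

Let $Y^*(u)=\sup_{[0,u]}|Y|$. It is at most the sum, over $l\ge0$, of the largest absolute increment of $Y$ over the $2^l$ dyadic subintervals of $[0,u]$. Hence

$$\big(\mathbb EY^*(u)^4\big)^{1/4}\le\sum_{l\ge0}2^{l/4}\sqrt{vu2^{-l}}\le C\sqrt{vu}.$$

This proves (7). The supremum in (8) is at most

$$Y^*(v)+\sum_{l\ge0}\big(Y^*(2^{l+1}v)-2^lv/32\big)_+.$$

Since $(y-z)_+\le y^4/z^3$ for $y\ge0$ and $z>0$, its expectation is at most $Cv+\sum_lCv2^{-l}$. □

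**Lemma 11** (Stability and separation)**.** *For $y\in\mathbb R^m$ and $\nu\in V$,*

$$\|\psi(y)-\nu\|\le\kappa^{-1}\|\Pi(y-F(\nu))\|.\tag{9}$$

*With $\delta=\operatorname{dist}(\bar\eta,\mathcal C)$, we have $d(q)\le\|r\|+\beta\delta$. Under $H_0$, we have $\|r\|^2+\delta^2\le C\lambda$.*

*Proof.* Since $F'\ge\kappa$ and $\psi(y)-\nu\in V$,

$$\kappa\|\psi(y)-\nu\|^2\le\langle\psi(y)-\nu,F(\psi(y))-F(\nu)\rangle=\langle\psi(y)-\nu,\Pi(y-F(\nu))\rangle.$$

This gives (9). The bound on $d(q)$ follows from the triangle inequality.

Under $H_0$, write $q=F(\eta)$ with $\eta\in\mathcal C$. By (2), $\Pi\eta\in\mathcal C$ and $\|\eta-\Pi\eta\|\le\sqrt\lambda$. Hence (9) gives $\delta\le\|\bar\eta-\Pi\eta\|\le\beta\sqrt\lambda/\kappa$. Also, $\|r\|\le\beta\|\eta-\bar\eta\|\le C\sqrt\lambda$. □

## B Proof of Proposition 1

*Proof.* If $J=0$, take $A=M=0$. Otherwise, let the columns of $P$ be an orthonormal basis of $V$, and set

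$$\Lambda=\operatorname{diag}(F'(\bar\eta)),\qquad A=P(P^{\mathsf T}\Lambda P)^{-1}P^{\mathsf T},\qquad M=\Lambda A.$$

Then $A=\Pi A\Pi$, $A\Lambda A=A$, and $\Pi M=\Pi$. Together with $\kappa I\preceq\Lambda\preceq\beta I$, this gives the stated properties of $A$ and $M$.

Put $\nu=\bar\eta+Aw\in V$. By Taylor's theorem,

$$\hat q-F(\nu)=r+(I-M)w-z,\qquad|z_e|\le\tfrac L2(Aw)_e^2.$$

Since $\Pi r=0$ and $\Pi(I-M)=0$, inequality (9) shows that $\xi=\hat\eta-\nu$ satisfies $\|\xi\|\le\|z\|/\kappa$. Likewise, $\xi'=F(\nu)-F(\hat\eta)-z$ satisfies $\|\xi'\|\le(1+\beta/\kappa)\|z\|$.

Row $e$ of $A=\Pi A$ has squared norm at most $\Pi_{ee}/\kappa^2$. Moreover, $\Pi\preceq K/\lambda$ implies $\Pi_{ee}\le\min\{1,B^2/\lambda\}$. By (3) and $\sum_e\Pi_{ee}=J$,

$$\mathbb E\|z\|^2\le\frac C{h^2}\sum_e\Pi_{ee}^2\le C\tau^2.\qquad\square$$

## C Proof of Theorem 2

**C.1 The two statistics.** In this subsection, $q,G,\lambda,\rho$ are arbitrary. Let $\delta$, $\varphi$, and $\Delta$ be the quantities of Lemma 9 for $\nu=\bar\eta$. Put

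$$\omega=h^{-1/2}+\tau,\qquad U=\frac1{G(G-1)}\sum_{i\ne j}\langle w^{(i)},w^{(j)}\rangle.$$

**Lemma 12** (Residual statistic)**.** *We have*

$$\mathbb E\big|T_1-\|r\|^2\big|\le C\big(\omega\|r\|+\omega^2+\sqrt{m-J}/h\big),\tag{10}$$

$$\mathbb E\big|T_1-\|r\|^2-U\big|\le C\big(\omega\|r\|+\omega^2+\sqrt J/h\big).\tag{11}$$

*Proof.* For $i\ne j$, expand $\langle\hat r^{(i)},\hat r^{(j)}\rangle$ using Proposition 1. The main terms are $\|r\|^2$ and $\langle w^{(i)},Qw^{(j)}\rangle$, where $Q=(I-M)^{\mathsf T}(I-M)$.

The terms containing exactly one factor $r$ have expected absolute value at most $C\omega\|r\|$. By (3) and independence of the folds, the remaining terms contribute at most $C(\tau h^{-1/2}+\tau^2)\le C\omega^2$.

For any deterministic matrix $Q'$, we have $\mathbb E\langle w^{(i)},Q'w^{(j)}\rangle^2\le\|Q'\|_{\mathrm F}^2/(16h^2)$. The matrix $Q$ has rank $m-J$, and $Q-I=-M-M^{\mathsf T}(I-M)$ has rank at most $2J$. Both have operator norm at most $C$. Taking $Q'=Q$ gives (10), and taking $Q'=Q-I$ gives (11). □

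**Lemma 13** (Scan statistic)**.** *There is a random variable $W\ge0$ such that*

$$|T_2-\Delta|\le\Delta/4+W,\qquad\mathbb EW\le C\big(\omega^2+\|S_{\sigma\rho}\Pi\|_{\mathrm F}/h\big).$$

*Proof.* Write $\hat\eta^{(i)}=\bar\eta+\zeta_i+\xi_i$, where $\zeta_i=Aw^{(i)}$. All three vectors lie in $V\subset\operatorname{range}K$. By (3), each $\zeta_i$ satisfies the hypothesis of Lemma 10 with $v=1/(\kappa^2h)$.

The error $E_t=\langle\hat\eta^{(1)},S_t\hat\eta^{(2)}\rangle-t-\varphi(t)$ equals

$$\sum_{i=1}^2\langle S_t\bar\eta,\zeta_i\rangle+\langle S_t\bar\eta,\xi_1+\xi_2\rangle+\langle S_t(\zeta_1+\xi_1),\zeta_2\rangle+\langle S_t\xi_2,\zeta_1\rangle+\langle S_t\xi_1,\xi_2\rangle.$$

We bound the absolute values of these five terms uniformly over $t\in[0,\sigma\rho]$.

- By (8), the first is at most $\frac1{16}\|S_t\bar\eta\|^2$ plus a nonnegative variable with mean at most $C/h$.
- The second is at most $\frac1{16}\|S_t\bar\eta\|^2+4\|\xi_1+\xi_2\|^2$.
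- For the third, apply (7) conditionally on fold 1. Since $A=\Pi A$, the expected supremum is at most
$$Ch^{-1/2}\,\mathbb E\|S_{\sigma\rho}(\zeta_1+\xi_1)\|\le C\big(\|S_{\sigma\rho}\Pi\|_{\mathrm F}/h+\tau h^{-1/2}\big).$$
- For the fourth, apply (7) conditionally on fold 2. The expected supremum is at most $C\tau h^{-1/2}$.
- The fifth is at most $\|\xi_1\|\|\xi_2\|$, whose mean is at most $C\tau^2$.

Collect the random bounds into $W$. By (6),

$$|E_t|\le\tfrac18\|S_t\bar\eta\|^2+W\le\tfrac12\Delta-\tfrac14\varphi(t)+W.$$

Hence $\varphi(t)+E_t\le\frac54\Delta+W$ for every $t\in[0,\sigma\rho]$. At a maximizer of $\varphi$, we also have $\varphi(t)+E_t\ge\frac34\Delta-W$. □

**C.2 Upper bound.** By Lemma 8, Theorem 2 is equivalent to $m\epsilon_c^2\asymp\rho_*^2$. Take $G=2$, $\rho=\rho_*$, and $\lambda=\rho_*^2$, so that $h\ge k/3$.

If $\mu_j\le\lambda$, then $\mu_j\le\sigma\rho_*$. Thus $m-J\le N(\sigma\rho_*)$, and (4) and (5) give

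$$\big(1+\sqrt{m-J}+\|S_{\sigma\rho_*}\Pi\|_{\mathrm F}\big)/h\le C\rho_*^2.$$

Lemma 8 also gives $m/k^2\le C\max\{\rho_*^2,\rho_*^4\}$. Therefore

$$\tau^2\le\frac{9m}{k^2}\min\{1,\rho_*^{-2}\}\le C\rho_*^2.$$

Put $T=T_1+T_2$ and $\Gamma=\|r\|^2+\Delta$. By (10), Lemma 13, and Markov's inequality, with probability at least $3/4$,

$$|T-\Gamma|\le\Delta/4+C(\rho_*\|r\|+\rho_*^2)\le\Gamma/4+C\rho_*^2.\tag{12}$$

Under $H_0$, Lemmas 9 and 11 give $\Gamma\le C\rho_*^2$. Then (12) implies $T\le C_0\rho_*^2$ for some constant $C_0$. We reject $H_0$ when $T>C_0\rho_*^2$.

Now suppose that $d(q)\ge s\rho_*$, where $s\ge2\beta$. By Lemma 11, either $\|r\|\ge s\rho_*/2$ or $\delta\ge s\rho_*/(2\beta)$. Lemma 9 then gives

$$\Gamma\ge\min\{s^2/4,\ s/(2\beta)\}\,\rho_*^2.$$

For a sufficiently large constant $s$, (12) forces rejection. Both error probabilities are at most $1/4$, so $m\epsilon_c^2\le s^2\rho_*^2$.

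**C.3 Lower bound.** Let $v_1$ be a unit eigenvector of $K$ for $\mu_1$. Put $\eta^0=\sigma v_1\in\mathcal C$ and $q^0=F(\eta^0)\in[a,1-a]^m$.

Suppose that a random vector $q^0+y$ belongs to $H_1(\epsilon)$ almost surely, and let $y'$ be an independent copy of $y$. The chi-squared divergence of the resulting mixture from $\mathbb P_{q^0}$ satisfies

$$1+\chi^2=\mathbb E\prod_e\Big(1+\frac{y_ey'_e}{q_e^0(1-q_e^0)}\Big)^k\le\mathbb E\exp\Big(k\sum_e\frac{y_ey'_e}{q_e^0(1-q_e^0)}\Big).\tag{13}$$

Le Cam's bound states that $\mathcal R(\epsilon)\ge1-\frac12\sqrt{\chi^2}$. Hence $\epsilon_c\ge\epsilon$ whenever the right side of (13) is less than $2$. We verify separation using

$$d(q)\ge\kappa\operatorname{dist}(\nu,\mathcal C)-\|q-F(\nu)\|\qquad(\nu\in\mathbb R^m).\tag{14}$$

*Step 1: a single alternative.* Take $q=F(\eta^0+sv_1)$ with $s=c/\sqrt k$. Then $\|y\|\le\beta s$ and $d(q)\ge\kappa s$. For small $c$, all entries of $q$ lie in $[a/2,1-a/2]$ and (13) is less than $2$. Thus $m\epsilon_c^2\ge c/k$.

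*Step 2: a Gaussian perturbation.* We will choose a small constant $c_0\in(0,1)$, and then a large constant $N_0\ge1$. If $N(\sigma\rho_*)\le N_0$, then (5) and Step 1 prove the lower bound. Otherwise, set

$$c_1=c_0/12,\qquad t=c_1\sigma\rho_*,\qquad S=S_t,\qquad f=\|S\|_{\mathrm F},\qquad v=\frac{c_0}{kf},\qquad\Gamma_0=vf^2.$$

By (4) and (5),

$$f\ge\tfrac{c_1}2\sqrt{N(\sigma\rho_*)}\ge\tfrac{c_1}3k\rho_*^2.$$

So $f$ is large when $N_0$ is large, and $\Gamma_0=c_0f/k\ge4c_1^2\rho_*^2$.

Draw $\zeta\sim\mathcal N(0,vS)$ and put $y=\operatorname{diag}(F'(\eta^0))\zeta$. We have

$$\varphi_{\eta^0+\zeta}(t)=-\frac{t^2}{t+\mu_1}+2\langle S\eta^0,\zeta\rangle+\zeta^{\mathsf T}S\zeta.$$

Both $t^2/(t+\mu_1)$ and $\|S\eta^0\|^2$ are at most $t^2/\mu_1\le\Gamma_0/4$. The second term is therefore centered with variance at most $\Gamma_0^2/f^2$. The third has mean $\Gamma_0$ and variance $2v^2\operatorname{tr}S^4\le2\Gamma_0^2/f^2$. In addition,

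$$\mathbb E\sum_e\zeta_e^4=3v^2\sum_eS_{ee}^2\le3c_0^2/k^2.$$

By Lemma 9 and the inequalities of Chebyshev and Markov, the event

$$\mathcal A=\Big\{\operatorname{dist}(\eta^0+\zeta,\mathcal C)^2\ge\Gamma_0/2,\quad\sum_e\zeta_e^4\le60c_0^2/k^2\Big\}$$

has probability at least $0.9$ when $N_0$ is large. Our prior is the law of $q^0+y$ conditioned on $\mathcal A$.

On $\mathcal A$, we have $\max_e|y_e|\le\beta(60c_0^2)^{1/4}\le a/2$ for small $c_0$. Taylor's theorem gives $\|q^0+y-F(\eta^0+\zeta)\|\le4Lc_0/k$. Since $\Gamma_0=c_0f/k$, inequality (14) yields, for large $N_0$,

$$d(q^0+y)\ge\kappa\sqrt{\Gamma_0/2}-4Lc_0/k\ge\tfrac\kappa2\sqrt{\Gamma_0}\ge\kappa c_1\rho_*.$$

*Step 3: the divergence.* Before conditioning, the exponent in (13) has the law of $g^{\mathsf T}Qg'$. Here $g,g'$ are independent standard Gaussian vectors, and

$$Q=kv\,S^{1/2}\operatorname{diag}\Big(\frac{F'(\eta_e^0)^2}{q_e^0(1-q_e^0)}\Big)S^{1/2}.$$

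Since $0\preceq Q\preceq CkvS$, we have $\|Q\|_{\mathrm F}\le Cc_0$. Conditioning increases the expectation by a factor of at most $0.9^{-2}$. For small $c_0$, the right side of (13) is therefore at most

$$0.9^{-2}\det(I-Q^2)^{-1/2}\le0.9^{-2}\exp(\|Q\|_{\mathrm F}^2)<2.$$

Hence $m\epsilon_c^2\ge\kappa^2c_1^2\rho_*^2$, which completes the proof of Theorem 2. □

## D Proofs of Theorem 4 and Proposition 5

For Theorem 4, set $\rho^2=\sqrt m/k$ and $\lambda=\gamma^{1/4}\rho^2$. Then $m\epsilon^2\asymp\rho^2$ and $\lambda=o(\rho^2)$. Each eigenvalue above $\lambda$ contributes at least $\gamma^{1/4}$ to $m\gamma$, so $J\le m\gamma^{3/4}=o(m)$.

**D.1 Upper bound.** By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. In the first case, take $G=k$. In the second, fix any $G\ge2$. In both cases $h\asymp k$, and

$$\tau^2\le\frac J{h^2\lambda}=O(\gamma^{1/2}\rho^2),\qquad\frac{1+\sqrt J}h=o(\rho^2).$$

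Also, $\|S_{\sigma\rho}\Pi\|_{\mathrm F}\le\sqrt J$. Thus (11) and Lemma 13 give, uniformly in $q$,

$$\mathbb E\big|T_1-\|r\|^2-U\big|=o(\rho\|r\|+\rho^2),\qquad\mathbb EW=o(\rho^2).\tag{15}$$

Write $U=\sum_eU_e$, where $U_e$ is the contribution of edge $e$. These variables are independent and centered. Direct computation and (3) give

$$\operatorname{var}U_e=\frac{2q_e^2(1-q_e)^2}{G(G-1)h^2},\qquad\mathbb EU_e^4\le h^{-4}.$$

Put $s_m^2=m/(8G(G-1)h^2)$. Then $\operatorname{var}U\le s_m^2$ and $\sum_e\mathbb EU_e^4/s_m^4\to0$. By Lyapunov's theorem, along any sequence of vectors $q$, every subsequential limit of $U/s_m$ is a centered Gaussian with variance in $[0,1]$. Hence, for either sign and every $x>0$,

$$\limsup\ \sup_q\mathbb P_q(\pm U\ge xs_m)\le\Phi(-x).\tag{16}$$

Moreover, $m\epsilon^2/(2s_m)\to u_G$, where $u_G=u$ if $k$ is constant and $u_G=u\sqrt{1-1/G}$ if $k\to\infty$.

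Fix a small $\iota>0$, and reject $H_0$ if

$$T_1>m\epsilon^2/2\qquad\text{or}\qquad T_2>\iota^2\rho^2/2.$$

Under $H_0$, Lemmas 9 and 11 give $\|r\|^2+\Delta=o(\rho^2)$. By Lemma 13, (15), and (16), the Type I error is at most $\Phi(-u_G)+o(1)$.

Under $H_1(\epsilon)$, there are two cases.

- If $\delta\ge\iota\rho$, then $\Delta\ge\iota^2\rho^2$. By Lemma 13 and (15), $T_2$ causes rejection with probability tending to one.
- If $\delta<\iota\rho$, then Lemma 11 gives $\|r\|^2\ge(1-O(\iota))m\epsilon^2$. By (15), $T_1=(1+o_{\mathbb P}(1))\|r\|^2+U$, uniformly in $q$.

By (16), the Type II error is at most $\Phi(-(1-O(\iota))u_G)+o(1)$. Let $\iota\downarrow0$, and then let $G\to\infty$ in the case $k\to\infty$. This proves $\limsup\mathcal R(\epsilon)\le2\Phi(-u)$.

**D.2 Lower bound.** Fix $\iota>0$ and put $\epsilon_1^2=(1+\iota)\epsilon^2$. Draw $q=\frac12\mathbf 1+\epsilon_1s$, where $s$ is a vector of independent uniform signs. We compare this mixture with the null point $\frac12\mathbf 1=F(0)$.

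*Separation.* Let $F_0=F-\frac12$ and $\mathcal C_0=\{\eta\in\mathcal C:\|\eta\|\le2\epsilon_1\sqrt m/\kappa\}$. If $\eta\in\mathcal C\setminus\mathcal C_0$, then $\|F_0(\eta)\|\ge2\epsilon_1\sqrt m$, so $\|q-F(\eta)\|\ge\epsilon_1\sqrt m$. Expanding the square for $\eta\in\mathcal C_0$ therefore gives

$$d(q)^2\ge m\epsilon_1^2-2\epsilon_1Y,\qquad Y=\sup_{\eta\in\mathcal C_0}|\langle s,F_0(\eta)\rangle|.$$

The contraction principle [12, Theorem 4.12] states that $\mathbb EY\le2\beta\,\mathbb E\sup_{\eta\in\mathcal C_0}|\langle s,\eta\rangle|$, because $F_0$ is $\beta$-Lipschitz and vanishes at zero. Split $\eta$ into $\Pi\eta$ and $(I-\Pi)\eta$. Using $\mathbb E\|\Pi s\|\le\sqrt J$ and $\|(I-\Pi)\eta\|\le\sqrt\lambda$, we obtain

$$\mathbb EY\le C\big(\epsilon_1\sqrt{mJ}+\sqrt{m\lambda}\big)=o(m\epsilon_1).\tag{17}$$

Thus $q\in H_1(\epsilon)$ with probability tending to one. If $\mathcal L$ is the likelihood ratio of the mixture to the null, it follows that

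$$\mathcal R(\epsilon)\ge\mathbb E_0\min\{1,\mathcal L\}-o(1).\tag{18}$$

*Likelihood ratio.* We have $\mathcal L=\prod_e(1+\ell_e)$, where

$$\ell_e=\sum_{\substack{\emptyset\ne I\subset[k]\\|I|\text{ even}}}(2\epsilon_1)^{|I|}\prod_{l\in I}(2Z_e^l-1).$$

Under the null, these variables are independent, identically distributed, and centered. Since $k\epsilon_1^2=O(m^{-1/2})$,

$$m\,\mathbb E_0\ell_e^2=(1+o(1))\,8mk(k-1)\epsilon_1^4\longrightarrow\varsigma^2,\qquad\varsigma=2(1+\iota)u.$$

Bonami's hypercontractive inequality [13, Chapter 9] states that a multilinear polynomial $g$ in independent uniform signs, with coefficients $c_I$, satisfies $(\mathbb Eg^4)^{1/2}\le\sum_I3^{|I|}c_I^2$. It gives $\mathbb E_0\ell_e^4=O(m^{-2})$.

Consequently, $\sum_e\ell_e$ converges in law to $\mathcal N(0,\varsigma^2)$, while $\sum_e\ell_e^2\to\varsigma^2$ and $\max_e|\ell_e|\to0$ in probability. Expanding the logarithm shows that $\log\mathcal L$ converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. Hence

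$$\mathbb E_0\min\{1,\mathcal L\}\to2\Phi(-\varsigma/2).$$

Letting $\iota\downarrow0$ in (18) gives $\liminf\mathcal R(\epsilon)\ge2\Phi(-u)$. The formula for $\epsilon_c$ follows because $\mathcal R$ is nonincreasing and $2\Phi(-u)=1/2$ at $u=\Phi^{-1}(3/4)$. This proves Theorem 4. □

**D.3 Proof of Proposition 5.** Use the prior of D.2 with a fixed $\epsilon_1\in(\epsilon,1/2)$, and take $\lambda=\sqrt m$. Then $J\le\operatorname{tr}K/\lambda\le B^2\sqrt m$, so (17) and (18) remain valid. When $k=1$, we have $\mathcal L=1$ identically, and hence $\mathcal R(\epsilon)\to1$. □
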